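# BIT COMPLEXITY NEARLY LINEAR IN THE NUMBER OF DIGITS FOR BOUNDED CONVEX PROGRAMS WITH EXPONENTIAL AND INTEGRAL-TYPE KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard polynomial algorithms for convex optimization reach accuracy $2^{-N}$ by about $N$ iterations in $N$-digit arithmetic, so their cost is quadratic in $N$. This paper removes one of the two factors for a large class of nonlinear problems. We consider bounded, strictly feasible programs whose constraints are linear matrix inequalities, convex polynomials of fixed degree, and perspectives of regular kernel functions. These are convex functions with bounded scaled derivatives and no flat direction. A deterministic algorithm solves such a program in $QN$ bit operations plus the time of one kernel evaluation to $QN$ digits. Here $Q$ is polynomial in the dimension, in $\log N$ and in the logarithm of the regularity constant. Consequently, feasible box-constrained geometric programs and exponential-cone programs can be solved to feasibility and optimality tolerance $2^{-N}$ in time polynomial in the dimension and nearly linear in $N$. If flat directions are allowed, every deterministic black-box algorithm must request on the order of $N^2$ digits.

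**1. Introduction.** Interior-point methods became a main tool of linear optimization with Karmarkar [14], and Nesterov and Nemirovskii [19] extended their polynomial bounds to nonlinear convex problems. Bai, El Ghami and Roos [1] organized the analysis of primal-dual methods around a convex kernel function. Li and Qian [16] applied this analysis to

$$\psi(s)=\frac{s^2-1}{2}-\int_1^s(2-\zeta)\exp(1/\zeta-1)\,d\zeta,\qquad s>0. \tag{1}$$

Their bounds count iterations. However, (1) involves an exponential integral, and the cost of one value of $\psi$ depends on how many digits are wanted. The same holds when a function such as (1), or simply the logarithm, occurs in the problem itself. We ask how much more it costs to optimize with such a function than to evaluate it.

For accuracy $2^{-N}$, the ellipsoid method [11] and interior-point methods take a number of iterations proportional to $N$, with numbers of at least $N$ digits. Bit complexity bounds of this kind are given in [9] for linear programs, in [7] for semidefinite programs, in [8] for geometric programs (see also [4]), and in [23] for convex polynomial programs. The recent advances [13, 24] concern linear programs only. Newton's method with doubling precision is nearly linear in $N$, but only close to a nondegenerate solution. An obstacle to iterative refinement is described in [10]. We know of no earlier bound that is polynomial in the dimension and subquadratic in $N$ for geometric, exponential-cone or convex polynomial programs.

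Theorem 4.1 gives such a bound. It applies to programs with $N$-bit data whose feasible set lies in a ball of radius $2^N$ and is strictly feasible with margin $2^{-N}$. The kernels must be regular in the sense of Definition 3.1. This covers the logarithm, and every fixed strictly convex analytic function, including (1), on a compact box. No uniqueness, strict complementarity or growth condition is imposed on the solution.

The proof rests on a dichotomy. A constraint needs many digits only when its terms nearly cancel on the current search region. For a regular kernel, cancellation of $p$ digits forces the argument of the kernel to be almost constant on that region. A Taylor polynomial of fixed degree then replaces the kernel for a number of iterations proportional to $p$, up to a logarithmic factor. These iterations pay for the expensive evaluation.

The algorithm is a cutting-plane method, and the kernels occur in the problem rather than in the search direction. It does not improve the iteration bounds of [16], and its dependence on the dimension is a large polynomial.

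Several ingredients are borrowed. Shallow cuts and the adversary argument come from Nemirovski and Yudin [18]; see also [11]. Working recursively with leading digits is the idea of the fast Euclidean algorithm [15, 21], also used for lattice reduction [20]. The rescaling of matrix inequalities follows Chubanov's idea [5, 17]. Our curvature condition is a scaled version of the finite type condition of harmonic analysis [3].

Section 2 describes the problem and the generic algorithm. Section 3 defines regular kernel functions and proves the dichotomy. Section 4 derives the complexity bound, its applications and the lower bound. Section 5 concludes.

**2. Cutting-plane algorithm.**

**2.1. The problem.** Fix an integer $D\ge3$. Constants in $O(\cdot)$ depend only on $D$. Products and quotients of vectors are componentwise, $e$ is the all-one vector, $e_i$ is a unit vector, $\mathbb B$ is the Euclidean unit ball, and $\log=\log_2$. For a polynomial $f$, $\|f\|$ is the Euclidean norm of its coefficients.

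A *$p$-digit approximation* of a vector $v\in\mathbb R^k$ is a vector $\tilde v$ with $\|\tilde v-v\|\le2^{-p}\|v\|$, stored as a power of two times an integer vector with entries of $O(p+\log k)$ bits. We count bit operations with random access to memory. Multiplying $p$-bit integers costs $p\log^{O(1)}p$ [22].

We consider

$$(CP)\qquad \min\{c^Tx:\ x\in X,\ \ g_i(x)\le0\ \ (i\le m),\ \ \mathcal A_l(x)\succeq0\ \ (l\le m')\}.$$

Here $c\neq0$, the polytope $X\subset\mathbb R^n$ is given by nonconstant linear inequalities, and each $\mathcal A_l$ is an affine map into symmetric matrices. Each $g_i$ is either a nonzero polynomial of degree at most $D$ that is convex on $X$, or a *kernel constraint*

$$g(x)=y(x)\,\phi\big(z(x)/y(x)\big)-u(x). \tag{2}$$

In (2), $\phi$ is convex on a compact box $\Omega\subset\mathbb R^d_{++}$, and $y,u,z_1,\dots,z_d$ are affine. We require that $y\ge0$ and $z\in y\Omega$ on $X$, that $y\not\equiv0$, and that $z/y$ is not constant. Where $y=0$, the first term of (2) is zero. Thus $g$ is continuous and convex on $X$. The choice $y=1$ gives the ordinary constraint $\phi(z(x))\le u(x)$.

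Let $q$ bound $n$, the total number of constraints, the orders of the matrices and the dimensions $d$. We make three assumptions.

- **(A1)** All coefficients of the affine and polynomial data are integers of modulus at most $2^N$, and $X\subset2^N\mathbb B$.
- **(A2)** The feasible set contains a ball of radius $2^{-N}$ whose center $x^\circ$ satisfies $\mathcal A_l(x^\circ)\succeq2^{-N}I$ for all $l$. The algorithm is not given $x^\circ$.
- **(A3)** Every kernel is $\Lambda$-regular and has an evaluator of cost $E$ (Definitions 3.1 and 3.2). Here $\Lambda\ge16qN$ is a given power of two.

Write $\mathrm{opt}$ for the optimal value. Let $\mathcal F^*$ be the set of feasible points with $c^Tx\le\mathrm{opt}+2^{-N}/(8n)$.

**2.2. Frames and cuts.** Iteration $t$ has an invertible affine map $F_t$, called its *frame*, with $\mathcal F^*\subset F_t(\mathbb B)$. We put $x_t=F_t(0)$, and $f^t=f\circ F_t$ for any function $f$. A *cut* is a vector $a\ne0$ such that $a^T\xi\le\|a\|/(2n)$ whenever $F_t(\xi)\in\mathcal F^*$.

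**Lemma 2.1.** *From $a\neq0$ one can compute in polynomial time an affine map $S$, whose coefficients are multiples of $2^{-O(\log 2n)}$, such that*

$$S(\mathbb B)\supset\{\xi\in\mathbb B:a^T\xi\le\|a\|/(2n)\},\qquad \operatorname{vol}S(\mathbb B)\le\exp(-1/(64n))\operatorname{vol}\mathbb B,$$

*and both $S$ and $S^{-1}$ map $\mathbb B$ into $2\mathbb B$.*

*Proof.* Put $\gamma=1/(2n)$ and $\zeta=a^T\xi/\|a\|$. The given set lies in the ellipsoid $\|\xi\|^2+\gamma(\zeta+1)(\zeta-\gamma)\le1$. Its center has norm at most $1/4$. It has $n-1$ semiaxes $\varrho$ and one semiaxis $\varrho/\sqrt{1+\gamma}$, where $1\le\varrho^2\le1+5\gamma^2/4$. Its squared volume ratio is $\varrho^{2n}/(1+\gamma)\le\exp(-\gamma/8)$. Enlarge it about its center by the factor $1+1/(200n^2)$, and round the corresponding map to $O(\log2n)$ binary places. $\square$

Let $Y_\rho=\{0,\pm\rho e_1,\dots,\pm\rho e_n\}$, let $K_\rho$ be its convex hull, and put $|f|_\rho=\max_{K_\rho}|f|$.

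**Lemma 2.2.** *Let $0<\rho\le1/(2n)$. Let $g$ be convex on a convex neighborhood $C$ of $K_\rho$ and differentiable at the points of $Y_\rho$, with $\nu=|g|_\rho>0$. Suppose that the values and gradients of $g$ on $Y_\rho$ are known with error at most $\nu/1000$. Then one can either certify that $g<0$ on $K_{\rho/2}$, or find $a$ with $a^T\xi'<\|a\|/(2n)$ for all $\xi'\in C\cap\mathbb B$ satisfying $g(\xi')\le0$.*

*Proof.* Convexity and $g(\xi)\ge2g(0)-g(-\xi)$ give $\max_{Y_\rho}|g|\ge\nu/3$. Let $\delta$ be $1/50$ of the largest modulus of a computed value. Then $\nu/1000\le\delta\le\nu/20$.

Suppose that the computed value at some $\xi\in Y_\rho$ exceeds $3\delta$. Let $a$ be the computed gradient there. For $\xi'$ as in the statement,

$$0\ge g(\xi)+\nabla g(\xi)^T(\xi'-\xi)>2\delta+a^T(\xi'-\xi)-2\delta .$$

Hence $a^T\xi'<a^T\xi\le\|a\|/(2n)$.

Otherwise $g\le4\delta$ on $K_\rho$, so $g$ takes the value $-\nu$ on $K_\rho$. By symmetry and convexity, $g(0)\le(4\delta-\nu)/2\le-8\delta$. Therefore $g\le-2\delta$ on $K_{\rho/2}$. $\square$

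In the first outcome we say that the constraint *passes*. In the second outcome, applied to a constraint of $(CP)$ in the frame $F_t$, the vector $a$ is a cut. It is nonzero because the inequality is strict and $\mathcal F^*\neq\emptyset$.

**Lemma 2.3.** *Let $f$ be a polynomial of degree at most $D$ in $n$ variables, let $0<\rho\le1$, and let $S$ be as in Lemma 2.1. Then*

*(a) $|f|+\|\nabla f\|\le\Lambda^{O(1)}\|f\|$ on $2\mathbb B$;*

*(b) $|f|_\rho\ge\Lambda^{-O(1)}\rho^D\|f\|$;*

*(c) $\Lambda^{-O(1)}\|f\|\le\|f\circ S\|\le\Lambda^{O(1)}\|f\|$.*

*Proof.* There are $\Lambda^{O(1)}$ monomials, which gives (a). The monomial with the largest coefficient involves at most $D$ variables. Set the other variables to zero. In the remaining ones, $K_\rho$ contains a cube of half-side $\rho/D$, and equivalence of norms in fixed dimension gives (b). Part (c) follows from (a) and (b), applied with $S$ and $S^{-1}$. $\square$

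**2.3. Generic algorithm.** The algorithm is shown in Figure 1. Frames are stored as products of the maps $S_t$ and are multiplied out only at the end. The tests are specified in Section 4.

```
F_0(ξ) := 2^N ξ
for t = 0, 1, 2, ... do
    test the inequalities of X
    if all pass, test the constraints g_i and A_l
    if all pass, test the objective; either return x_t or obtain a cut
    form S_t from the first cut found (Lemma 2.1)
    F_{t+1} := F_t ∘ S_t
end
```

**Figure 1.** Generic cutting-plane algorithm

**3. Regular kernel functions and their properties.**

**3.1. Definitions.** For a function $\phi$ defined near $s\in\mathbb R^d_{++}$, put $\phi_s(h)=\phi(s+sh)$. Let $T_s=\sum_{k=0}^DT_{s,k}$ be the Taylor polynomial of $\phi_s$ at $0$, where $T_{s,k}$ is homogeneous of degree $k$. Put $w(s)=\|T_s\|$.

**Definition 3.1.** A convex function $\phi$ on $\Omega$ is a *$\Lambda$-regular kernel* if the following hold for every $s\in\Omega$.

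- **(R0)** The numbers $s_1,\dots,s_d$ and $w(s)$ lie in $[2^{-\Lambda},2^\Lambda]$.
- **(R1)** $\phi_s$ is of class $C^{D+1}$ on $\|h\|\le1/\Lambda$. Its partial derivatives of order $D+1$ are bounded there by $\Lambda w(s)$.
- **(R2)** For every unit vector $h$ there is $k$ with $2\le k\le D-1$ and $|T_{s,k}(h)|\ge w(s)/\Lambda$.

Condition (R2) says that $\phi$ has no flat direction. It allows a singular Hessian when $D$ is large enough. All three conditions persist when $\Lambda$ increases.

**Definition 3.2.** An *evaluator of cost $E$* receives an integer $p\ge\log\Lambda$ and a point $\tilde s$ with $p$-digit floating-point coordinates, within relative distance $1/\Lambda$ of $\Omega$. It returns a $p$-digit approximation of $T_{\tilde s}$ in at most $E(p)$ bit operations. We assume that $E(p)/p$ is nondecreasing.

**3.2. Examples.**

**Lemma 3.3.** *(a) On $[2^{-N},2^N]$, the kernels $-\ln s$ and $-s^\alpha$ are $O(N)$-regular. Here $\alpha\in(0,1)$ has an $N$-bit numerator and denominator, and $\alpha(1-\alpha)\ge1/N$.*

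*(b) A function that is real analytic and strictly convex on a convex neighborhood of $\Omega$ is $\Lambda$-regular for some $D$ and $\Lambda$.*

*(c) The kernel (1) is regular on every fixed compact interval in $(0,\infty)$, for every $D\ge3$.*

*In (a) and (c) one can take $E(p)=p\log^{O(1)}p$, with constants depending on the interval in (c).*

*Proof.* (a) We have $\phi_s(h)=-\ln s-\ln(1+h)$ and $\phi_s(h)=-s^\alpha(1+h)^\alpha$, respectively. The three conditions can be read off, with $k=2$ in (R2). Logarithms and exponentials can be computed to $p$ digits in time $p\log^{O(1)}p$ [2].

(b) On each line $\phi$ is analytic and not affine. So for each $s$ and each unit vector $h$, some Taylor term of degree at least two is nonzero. Compactness of the set of pairs $(s,h)$ gives $D$ and (R2). It also gives (R0) and (R1).

(c) We have $\psi''(s)=1+(s^2-s+2)s^{-2}\exp(1/s-1)>0$, so compactness gives regularity with $k=2$. The integral in (1) equals $2J_0-J_1$, where

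$$s^2J_0''+J_0'=0,\qquad s^2J_1''=(s-1)J_1',\qquad J_i(1)=0,\quad J_i'(1)=1.$$

Consider a fixed linear differential equation over $\mathbb Q(s)$ with rational initial values. On a compact interval free of singularities, its solution can be evaluated to $p$ digits at a $p$-digit point in time $p\log^{O(1)}p$ [6, 12]. This applies to $J_0$ and $J_1$, and the derivatives of $\psi$ are elementary. $\square$

**3.3. Properties of the Taylor model.** Call iteration $t$ *interior* if $F_t(\Lambda^{-2}\mathbb B)\subset\operatorname{int}X$. Fix a kernel constraint (2). At an interior iteration, each $f\in\{y,z_1,\dots,z_d\}$ is positive on this set, so

$$\|\nabla f^t\|\le\Lambda^2f^t(0),\qquad \tfrac12f^t(0)\le f^t\le2f^t(0)\ \text{ on }\Lambda^{-3}\mathbb B. \tag{3}$$

Fix an interior iteration $t$. Put $y_0=y(x_t)$, $s=z(x_t)/y_0$, $w=w(s)$ and $L=z/s-ye$. The *model built at $t$* is

$$P=\sum_{k=0}^Dy^{D-k}T_{s,k}(L)-y^{D-1}u,\qquad \bar g=P/y^{D-1}. \tag{4}$$

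Thus $P$ is a polynomial in $x$ of degree at most $D$. With $R=\phi_s-T_s$, we have

$$g-\bar g=y\,R(L/y). \tag{5}$$

For $\|h\|\le1/\Lambda$, condition (R1) gives

$$|R(h)|\le\Lambda^{O(1)}w\|h\|^{D+1},\qquad \|\nabla R(h)\|\le\Lambda^{O(1)}w\|h\|^D. \tag{6}$$

Since $L(x_t)=0$, we can write $L^t(\xi)=y_0H\xi$, where

$$H_{ji}=\frac{\partial_iz_j^t}{z_j^t(0)}-\frac{\partial_iy^t}{y_0}. \tag{7}$$

Let $\sigma$ be the largest norm of a column of $H$. It measures the variation of $z/y$ in the current frame. We have $\sigma\le\Lambda^3$ by (3), and $\sigma>0$ because $z/y$ is not constant. Finally, put

$$W=y_0^{D-1}\big(y_0w+\|u^t\|\big),\qquad \kappa=W/\|P^t\|.$$

The terms of (4) have norm at most $\Lambda^{O(1)}W$ in the frame $F_t$. So $\kappa$ measures the cancellation among them.

**Lemma 3.4.** *We have $P\ne0$, and*

*(a) $|\bar g^t|_\rho\ge\Lambda^{-O(1)}y_0w(\sigma\rho)^{D-1}$ for all $0<\rho\le\Lambda^{-3}$;*

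*(b) $\kappa\,\sigma^{D-1}\le\Lambda^{O(1)}$;*

*(c) $\log\kappa\le O(N+(t+1)\log\Lambda)$.*

*Proof.* Choose $i$ with $\|He_i\|=\sigma$, and put $h=He_i/\sigma$. On the line $\xi=\lambda e_i$, write $y^t=y_0(1+\gamma\lambda)$ and introduce $\theta=\lambda/(1+\gamma\lambda)$. Then $L^t/y^t=\theta\sigma h$. Since $1/(1+\gamma\lambda)=1-\gamma\theta$, the quotient $u^t/y^t$ is affine in $\theta$. Therefore

$$\bar g^t/y^t=(\text{affine function of }\theta)+\sum_{k=2}^DT_{s,k}(h)\,\sigma^k\theta^k .$$

By (3), $\theta$ covers $[-\rho/2,\rho/2]$ as $\lambda$ runs over $[-\rho,\rho]$. The maximum modulus of this polynomial on that interval is at least a constant times $|T_{s,k}(h)|(\sigma\rho)^k$, for each $k\ge2$. Now (R2) and $\sigma\rho\le1$ give (a). In particular $P\ne0$.

Take $\rho=\Lambda^{-3}$ in (a). With (3) and Lemma 2.3(a), this gives

$$y_0^Dw\,\sigma^{D-1}\le\Lambda^{O(1)}\|P^t\|. \tag{8}$$

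Next, evaluate $y^{D-1}u$ from (4) on $K_\rho$ and use Lemma 2.3(b) for $u^t$. We obtain

$$y_0^{D-1}\|u^t\|\le\Lambda^{O(1)}\big(\|P^t\|+y_0^Dw\big).$$

Multiply by $\sigma^{D-1}\le\Lambda^{O(1)}$ and use (8). This proves (b).

The coefficients of $y^t$ and $z_j^t$ are multiples of $2^{-O(t\log\Lambda)}$, of modulus at most $2^{O(N)}\Lambda^{O(t+1)}$. So a nonzero entry of (7) has modulus at least $2^{-O(N)}\Lambda^{-O(t+1)}$. Hence (b) implies (c). $\square$

The next lemma says that a model with much cancellation stays accurate for a long time.

**Lemma 3.5.** *There are integers $C_0\ge3$ and $C_1\geq 1$, depending only on $D$, with the following property for $\rho=\Lambda^{-C_0}$. Let $t'=t+\Delta$ be an interior iteration, where either $\Delta=0$, or $\Delta\ge1$ and $\Lambda^{C_1\Delta}\le4\kappa$. Then, on $K_\rho$, the value and the gradient of $(g-\bar g)^{t'}$ have norm at most $|\bar g^{t'}|_\rho/4000$.*

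*Proof.* First let $\Delta=0$. On $K_\rho$, the map $L^t/y^t$ has norm at most $\Lambda^{O(1)}\sigma\rho$, and its Jacobian has norm at most $\Lambda^{O(1)}\sigma$. These exponents do not depend on $C_0$. For large $C_0$ the first bound is below $1/\Lambda$. By (5) and (6), the value and gradient of $(g-\bar g)^t$ are then at most $\Lambda^{O(1)}y_0w\sigma^{D+1}\rho^D$.

By Lemma 3.4(a), the ratio of this bound to $|\bar g^t|_\rho$ is at most $\Lambda^{O(1)}\sigma^2\rho\le\Lambda^{O(1)}\rho$. Fix $C_0$ so that this is at most $1/4000$. From now on $\rho=\Lambda^{-O(1)}$.

Now let $\Delta\ge1$. By Lemma 2.3(c), the norm of a polynomial changes by a factor of at most $\Lambda^{O(\Delta)}$ between the two frames. Both iterations are interior, so (3) shows that on $K_\rho$

$$\Lambda^{-O(\Delta)}y_0\le y^{t'}\le\Lambda^{O(\Delta)}y_0,\qquad \|\nabla y^{t'}\|\le\Lambda^{O(\Delta)}y_0 .$$

Thus $L^{t'}/y^{t'}$ and its Jacobian have norm at most $\Lambda^{O(\Delta)}\sigma$ on $K_\rho$. If this is at most $1/\Lambda$, then (5) and (6) bound the value and gradient of $(g-\bar g)^{t'}$ by $\Lambda^{O(\Delta)}y_0w\sigma^{D+1}$.

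On the other hand, Lemma 2.3 and (8) give

$$|\bar g^{t'}|_\rho\ge\Lambda^{-O(\Delta)}\|P^t\|/y_0^{D-1}\ge\Lambda^{-O(\Delta)}y_0w\sigma^{D-1}.$$

The ratio is at most $\Lambda^{O(\Delta)}\sigma^2$. By Lemma 3.4(b), $\sigma^{D-1}\le4\Lambda^{O(1)-C_1\Delta}$. So a sufficiently large $C_1$ meets both requirements. $\square$

**4. Analysis of the algorithm.** We prove the following theorem in Steps 1–6. Step 7 gives applications, and Step 8 shows that (R2) cannot be dropped.

**Theorem 4.1.** *Under (A1)–(A3), a deterministic algorithm finds a feasible point $x$ of $(CP)$ with $c^Tx\le\mathrm{opt}+2^{-N}$ in at most*

$$QN+E(QN),\qquad Q=(q\log\Lambda)^{O(1)},$$

*bit operations. It accesses the kernels only through their evaluators, and the precisions it requests sum to at most $QN$.*

**Step 1.** *Maintain leading digits under changes of frame.*

**Lemma 4.2.** *Let $v_0\in\mathbb Z^k\setminus\{0\}$ have entries of $\ell$ bits, and let $\tau$ and $b\ge1+\log k$ be given integers. Matrices $M_1,\dots,M_\tau$ arrive one at a time. Their entries lie in $2^{-b}\mathbb Z$, and $\|M_i\|,\|M_i^{-1}\|\le2^b$. Put $v_t=M_t\cdots M_1v_0$. At any time $t$, a $p$-digit approximation of $v_t$ may be requested. All requests can be answered in total time $(kb)^{O(1)}Z\log^{O(1)}Z$, where $Z=2+\ell+\tau+\sum p$.*

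*Proof.* Whenever $2^j$ divides $t>0$, compute the exact product of the last $2^j$ matrices from its two halves. Its entries have $O(b2^j)$ bits, and its condition number is at most $2^{2b2^j}$.

Put $t_j=2^j\lfloor t/2^j\rfloor$. Level $j$ holds an approximation of $v_{t_j}$ with $O(b2^j)$ digits and relative error at most $\varepsilon_j=2^{-4b2^j}$. If $2^j>\tau$, then $t_j=0$, and the approximation is read from the leading digits of $v_0$ when needed.

The other levels are computed at time $0$ and whenever $t_j$ changes, in decreasing order of $j$. Since $t_j-t_{j+1}\in\{0,2^j\}$, we multiply the vector of level $j+1$ by the identity or by one stored product. The relative error is then at most $\varepsilon_{j+1}2^{2b2^j}\le\varepsilon_j/4$. Rounding with relative error $\varepsilon_j/4$ keeps it below $\varepsilon_j$. Level $j$ is computed at most $1+\tau/2^j$ times, each time with numbers of $O(b2^j)$ bits.

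For a request, take the least $j\geq 0$ with $2b2^j\ge p+2$. Multiply the vector of level $j$ by the at most $j$ stored products that lead from $t_j$ to $t$. The relative error is at most $2^{-2b2^j}\le2^{-p-2}$, and we round the result. This uses numbers of $O(p+b)$ bits. Summing over levels and requests proves the bound. $\square$

We say that such a vector is *tracked*. The map $f\mapsto f\circ S_t$ is linear on polynomials of degree at most $D$. By Lemmas 2.1 and 2.3(c), it meets the hypotheses with $k=q^{O(1)}$ and $b=O(\log\Lambda)$.

We track the inequalities of $X$, the polynomial constraints, and separately every nonzero $y,z_j,u$. We also track the gradient of $\xi\mapsto c^TF_t(\xi)$. Binary exponents are stored separately, and by (R0) they have $O(\log\Lambda)$ bits throughout.

**Step 2.** *Test the linear and polynomial constraints and the objective.*

For the inequalities of $X$, apply Lemma 2.2 with radius $\rho_0=1/(2\Lambda)$. If all of them pass, the iteration is interior, because $K_{\rho_0/2}\supset\Lambda^{-2}\mathbb B$. We then apply Lemma 2.2 to the polynomial constraints with radius $\rho=\Lambda^{-C_0}$. By Lemma 2.3(a) and (b), approximations with $O(\log\Lambda)$ digits suffice in both cases.

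Suppose that all constraints pass, including those of Steps 4 and 5. Then $x_t$ is feasible. Let $\hat c$ be the gradient of the objective in the frame. Request $\tilde c$ with $\|\tilde c-\hat c\|\le\|\tilde c\|/(8n)$.

If $\|\tilde c\|\le2^{-N-1}$, return $x_t$. This is correct, since $F_t(\mathbb B)$ contains an optimal point and $\|\hat c\|\le2^{-N}$. Otherwise, every $\xi$ with $F_t(\xi)\in\mathcal F^*$ satisfies

$$\hat c^T\xi\le2^{-N}/(8n)\le\|\tilde c\|/(4n).$$

So $\tilde c$ is a cut.

**Step 3.** *Bound the number of iterations.*

Let $x^*$ be optimal, and put $\vartheta=2^{-3N-4}n^{-3/2}$. By (A1) and (A2), $\mathcal F^*$ contains the ball of radius $\vartheta2^{-N}$ about $\bar x=(1-\vartheta)x^*+\vartheta x^\circ$. Moreover,

$$\mathcal A_l(\bar x)\succeq\vartheta2^{-N}I. \tag{9}$$

Cuts preserve the inclusion $\mathcal F^*\subset F_t(\mathbb B)$. Comparing volumes by Lemma 2.1 bounds the number of iterations by

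$$\bar t=O\big(n^2(N+\log n)\big).$$

**Step 4.** *Test the kernel constraints.*

Each kernel constraint keeps a model until it expires. When the constraint must be tested at an interior iteration $t$ and has no current model, we build (4) as follows.

For a trial precision $p\geq C\log\Lambda$, with $C$ a large constant, request $p$-digit approximations of $y^t$, $z_j^t$ and $u^t$. By (3), they give a $p$-digit floating-point vector $\tilde s$ with $\|\tilde s/s-e\|\le2^{-p}\Lambda^{O(1)}$. Call the evaluator at $\tilde s$.

The coefficients of $T_{\tilde s}$ are the numbers $(\tilde s/s)^\beta\partial^\beta\phi_s(\tilde s/s-e)/\beta!$, for multi-indices $|\beta|\le D$. So (R1) gives $\|T_{\tilde s}-T_s\|\le2^{-p}\Lambda^{O(1)}w$. By (3), the affine functions $y^t$ and $z_j^t/s_j$ have norm at most $\Lambda^{O(1)}y_0$. Expanding (4) with the approximate data therefore gives a polynomial $\tilde P$ with coefficients of $O(p)$ digits and

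$$\|\tilde P-P^t\|\le2^{-p}\Lambda^{O(1)}W. \tag{10}$$

The same data determine $W$ within a factor of two.

Double $p$ until the resulting computable bound in (10) is at most $\|\tilde P\|/2$. This happens at $p=O(\log(2+\kappa)+\log\Lambda)$, and it yields an estimate $\tilde\kappa\in[\kappa/4,4\kappa]$. Define the *lifetime*

$$\tau=\max\Big\{0,\ \Big\lfloor\frac{\log\tilde\kappa}{C_1\log\Lambda}\Big\rfloor\Big\}.$$

Then $\kappa\le4\Lambda^{C_1(\tau+1)}$. One further computation, with $p=O((\tau+1)\log\Lambda)$, gives

$$\|\tilde P-P^t\|\le\Lambda^{-C_2(\tau+1)}\|P^t\|, \tag{11}$$

where $C_2$ is a large constant. We track $\tilde P$ during iterations $t,\dots,t+\tau$, after which the model expires.

Suppose that the constraint is tested at an iteration $t'$ in this range. By (11) and Lemma 2.3(c), requests of $O(\log\Lambda)$ digits give $P^{t'}$ and $y^{t'}$ with relative error $\eta$. Here $\eta$ can be made any prescribed fixed negative power of $\Lambda$ by the choice of $C_2$. By (3) and Lemma 2.3, we obtain the values and gradients of $\bar g^{t'}$ on $Y_\rho$ with error at most

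$$\eta\Lambda^{O(1)}\|P^{t'}\|/y^{t'}(0)^{D-1}\le\eta\Lambda^{O(1)}|\bar g^{t'}|_\rho .$$

Choose $\eta$ so that this is at most $|\bar g^{t'}|_\rho/4000$.

By Lemma 3.5, these data approximate the values and gradients of the true function $g^{t'}$ with error at most $|\bar g^{t'}|_\rho/2000\le|g^{t'}|_\rho/1000$. Lemma 2.2 therefore applies to $g^{t'}$. The model itself need not be convex.

It remains to add up the costs. The ranges $[t,t+\tau]$ of successive models of one constraint are disjoint. All except possibly the last lie in $[0,\bar t]$. By Lemma 3.4(c), the last has $\tau=O(N+\bar t)$. Hence

$$\sum_{\text{models}}(\tau+1)=O(N+\bar t). \tag{12}$$

Building one model requests $O((\tau+1)\log\Lambda)$ digits from the evaluator and from each tracked affine function, including all doublings. Its arithmetic and its tracking cost $(q\log\Lambda)^{O(1)}(\tau+1)$.

**Step 5.** *Test the matrix inequalities.*

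Let $\mathcal A$ be one of them, of order $r$. We track the coefficients of

$$\mathcal B(\xi)=U^T\mathcal A^t(\xi)U=B_0+\sum_{i=1}^n\xi_iB_i,\qquad \|\mathcal B\|^2=\sum_{i=0}^n\|B_i\|_F^2 .$$

The invertible matrix $U$ starts as $I$ and is never formed explicitly. Let $\eta$ now be a sufficiently small fixed negative power of $\Lambda$. From an approximation with $O(\log\Lambda)$ digits, find $\delta$ with $\eta\|\mathcal B\|/4\le\delta\le\eta\|\mathcal B\|$.

For each $\xi\in Y_{\rho_0}$, compute an approximate eigenvector $v_\xi$ with $O(\log\Lambda)$ binary places and an affine function $\ell_\xi$ such that

$$\big|\|v_\xi\|-1\big|\le\eta,\qquad |\ell_\xi-v_\xi^T\mathcal Bv_\xi|\le\delta\ \text{ on }\mathbb B,\qquad |\ell_\xi(\xi)-\lambda_{\min}(\mathcal B(\xi))|\le\delta .$$

This takes $(q\log\Lambda)^{O(1)}$ operations, for example by bisection with exact symmetric elimination. There are three cases.

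(i) Some $\ell_\xi(\xi)<-\delta$. Every $\xi'\in\mathbb B$ with $\mathcal B(\xi')\succeq0$ has $\ell_\xi(\xi')\ge-\delta>\ell_\xi(\xi)$. So $-\nabla\ell_\xi$ is a cut.

(ii) Case (i) fails and $\ell_0(0)\ge\delta$. Then $\mathcal B(0)\succeq0$, and the constraint passes.

(iii) Both cases fail. Put $v=v_0$, replace $U$ by $U(I+vv^T)$, and repeat the test. This update is a linear map of the coefficients that meets the hypotheses of Lemma 4.2.

We bound the number of occurrences of (iii). In that case the matrices $G_\pm=B_0\pm\rho_0B_i+2\delta I$ are positive semidefinite for each $i\geq1$, and $v^TB_0v\le2\delta$. Hence $v^TG_\pm v=O(\delta)$, and

$$\|G_\pm v\|^2\le\|G_\pm\|\,v^TG_\pm v=O(\eta\|\mathcal B\|^2).$$

Taking sums and differences gives $\|B_iv\|=O(\Lambda\sqrt\eta\,\|\mathcal B\|)$ for $0\le i\le n$. The update changes $B_i$ by $O(\|B_iv\|)$ in Frobenius norm. For small enough $\eta$, it therefore multiplies $\|\mathcal B\|$ by at most $1+1/(10r)$. It multiplies $\det U$ by at least $3/2$. So the potential

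$$\Phi=r\ln\|\mathcal B\|-2\ln\det U$$

falls by more than $1/2$.

Initially $\Phi=O(r(N+\log\Lambda))$, and a change of frame raises it by $O(r\log\Lambda)$. Since $\bar x\in F_t(\mathbb B)$, we always have

$$(\det U)^2\det\mathcal A(\bar x)\le(2\|\mathcal B\|)^r.$$

By (9), this gives $\Phi\ge-O(r(N+\log\Lambda))$. Thus (iii) occurs $O(r(N+\bar t)\log\Lambda)$ times in all.

**Step 6.** *Derive the total bound.*

By Steps 3 and 5 and by (12), the number of tests, the lengths of the tracked sequences and the requested precisions all sum to $(q\log\Lambda)^{O(1)}N$. The logarithm of this quantity is $O(\log\Lambda)$, because $\Lambda\ge qN$. By Lemma 4.2, all work outside the evaluators is at most $QN$. The same bound covers the exact computation of the output $F_t(0)$ by a balanced product tree.

Since $E(p)/p$ is nondecreasing, the evaluator calls cost $\sum E(p)\le E(\sum p)\le E(QN)$. This proves Theorem 4.1. $\square$

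**Step 7.** *Apply the bound to standard problem classes.*

By Lemma 3.3, the bound is $q^{O(1)}N\log^{O(1)}N$ when the kernels are logarithms, powers as in that lemma, or copies of (1) on a fixed compact interval. The following two consequences need no interior point.

The exponential cone and the power cone are

$$\operatorname{cl}\{(u,y,z):y,z>0,\ y\ln(y/z)\le u\},\qquad \{(u,y,z):y,z\ge0,\ |u|\le y^{1-\alpha}z^\alpha\}.$$

**Corollary 4.3.** *Let $\mathcal K$ be a product of half-lines, semidefinite cones, exponential cones and power cones, with exponents $\alpha$ as in Lemma 3.3(a). Let $\iota\in\mathcal K$ have blocks $1$, $I$, $(1,1,1)$ and $(0,1,1)$, respectively. Suppose that*

$$\min\{c^Tx:\ Gx+f\in\mathcal K,\ \|x\|_\infty\le2^N\}$$

*is feasible and has integer data of at most $N$ bits, and that $n,\dim\mathcal K\le q$. In $q^{O(1)}N\log^{O(1)}N$ bit operations one can find $x$ with*

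$$Gx+f+2^{-N}\iota\in\mathcal K,\qquad \|x\|_\infty\le2^N+1,\qquad c^Tx\le\mathrm{opt}+2^{-N}.$$

*Proof.* If $c=0$, use any coordinate as the objective. Put $\epsilon=2^{-N}$. Enlarge the box by one and shift the conic constraint by $\epsilon\iota$. In each exponential or power block, replace the entry $z$ by a new variable $z'\le z$. This leaves the set of feasible $x$ unchanged, and it makes $z'/y$ nonconstant.

Take an optimal point $x^*$ of the original problem, with $z'=z-\epsilon/40$ in each such block. Consider the ball of radius $\epsilon/(100(1+\|G\|))$ about this point. We have $\iota+\frac1{10}\mathbb B\subset\mathcal K$. So on this ball, $z'\le z$, and each block lies in its cone shifted by the corresponding block of $\epsilon\iota/2$.

In particular, $y$ and $z'$ lie in $[\epsilon/2,\,2^{O(N+\log q)}]$ there. We can therefore add the inequalities $2^{-N'}y\le z'\le2^{N'}y$, with $N'=O(N+\log q)$, without losing the ball.

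An exponential block is now one constraint (2) with $\phi=-\ln s$. A power block is two such constraints with $\phi=-s^\alpha$. After clearing denominators, (A1)–(A3) hold with $O(N')$ in place of $N$ and $\Lambda=(qN)^{O(1)}$. Apply Theorem 4.1. $\square$

**Corollary 4.4.** *Let each of $f_0,\dots,f_m$ be a convex polynomial of degree at most $D$, or a function $\ln\sum_{k\le q}\exp(\ell_k(x))$ with affine $\ell_k$. Let $n,m\le q$, and let all data be rationals of at most $N$ bits. Suppose that*

$$\min\{f_0(x):\ f_i(x)\le0\ (1\le i\le m),\ \|x\|_\infty\le2^N\}$$

*is feasible. In $q^{O(1)}N\log^{O(1)}N$ bit operations one can find $x$ with $\|x\|_\infty\le2^N+1$, $f_0(x)\le\mathrm{opt}+2^{-N}$, and $f_i(x)\le2^{-N}$ for $i\ge1$.*

*Proof.* Put $\epsilon=2^{-N}$ and enlarge the box by one. Minimize a new variable $x_0$, restricted to a large enough interval of length $2^{O(N+\log q)}$. Impose $f_0-x_0\le\epsilon/2$ and $f_i\le\epsilon/2$.

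Replace each constraint of the form $\ln\sum_k\exp(\ell_k)\le\epsilon/2$, with $x_0$ absorbed into the $\ell_k$, by the stronger system

$$\ell_k-\ln v_k\le0,\qquad \sum_kv_k\le1+\epsilon/2,\qquad \epsilon/(8q)\le v_k\le2 .$$

Take $x=x^*$, $x_0=\mathrm{opt}$ and $v_k=\exp(\ell_k)+\epsilon/(4q)$. This point satisfies every constraint with margin at least $\epsilon/(8q)$. The Lipschitz constants of the constraints are $2^{O(N+\log q)}$, so a ball of radius $2^{-O(N+\log q)}$ about it is feasible. Clear denominators and apply Theorem 4.1 with $q^{O(1)}N$ in place of $N$. $\square$

**Step 8.** *Show that the curvature condition is needed.*

**Proposition 4.5.** *For each $D$ there is a family of smooth convex functions that satisfy (R0) and (R1) on $[2,4]$ with a common $\Lambda$, and that has the following property. Suppose that a deterministic algorithm minimizes every member on $[2,4]$ to accuracy $2^{-N}$, using only an evaluator. Then for some member and some valid answers, the precisions it requests sum to at least $c_DN^2$. Here $c_D>0$ and $N$ is large.*

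*Proof.* Choose a smooth convex function $\chi$ with $\chi(s)=|s|$ for $|s|\ge1/16$. Put $M(a,b)=(a+b+\chi(a-b))/2$. Then $M$ is convex, is nondecreasing in each argument, and satisfies $M\ge\max$. Equality holds when $|a-b|\ge1/16$.

Let $\gamma=16^{-(D+1)}$. For finite strings $\pi$ of signs and $\varsigma=\pm1$, define

$$f_\emptyset(s)=M(|s|,\tfrac12),\qquad f_{\varsigma\pi}(s)=M\big(|s|,\ \tfrac12+\gamma f_\pi(16s-4\varsigma)\big).$$

By induction, each $f_\pi$ is smooth, convex and at least $1/2$, and it equals $|s|$ for $|s|\ge1$.

On $|s-\varsigma/4|\le1/8$ we have $f_{\varsigma\pi}(s)=\frac12+\gamma f_\pi(16s-4\varsigma)$. On $|s-\varsigma/4|\ge1/16$ the function $f_{\varsigma\pi}$ does not depend on $\pi$. Since $\gamma16^{D+1}=1$, the derivatives of order at most $D+1$ are bounded on $[-2,2]$, uniformly in the string. So the functions $f_\pi(s-3)$ satisfy (R0) and (R1) with a common $\Lambda$. We work below in the unshifted variable.

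A prefix of length $j$ determines a closed interval $I_j$ of half-length $16^{-j}$. All extensions of the prefix agree outside $I_j$. Inside $I_j$, their derivatives of order at most $D$ differ by $O(16^{-j})$. The two possible intervals $I_{j+1}$ are disjoint.

The adversary keeps a prefix, initially empty. Suppose that its length is $j$ and that the algorithm requests $p$ digits at a point.

- If $p\le4j-C$, for a suitable constant $C$, one answer is valid for all extensions. The adversary gives that answer.
- Otherwise the adversary appends a sign such that $I_{j+1}$ misses the point. One answer is again valid for all remaining extensions.

When the algorithm stops, at prefix length $j$, append a last sign such that $I_{j+1}$ misses the output. On $I_{j+1}$, the function is a constant plus $\gamma^{j+1}$ times a rescaled copy of $f_\emptyset$. By convexity, the output has error at least $\gamma^{j+1}/2$.

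Correctness thus forces $j+1\ge(N-1)/(4D+4)$. The requested precisions sum to at least $\sum_{i<j}(4i-C)$, which is of order $N^2$. $\square$

**5. Conclusion.** For bounded, strictly feasible convex programs built from regular kernels, optimization to $N$ digits costs about as much as one evaluation of the kernels. The loss is a factor polynomial in the dimension and in $\log\Lambda$, applied to the number of digits. This gives bounds nearly linear in $N$ for box-constrained geometric programs, exponential-cone programs and convex polynomial programs of fixed degree. It also covers programs containing the integral-type kernel (1) on a fixed compact interval. Smoothness and convexity alone do not suffice, by Proposition 4.5.

The proof does not cover polynomials of unbounded degree, or analytic constraints whose flat directions come from anything other than the affine maps and the perspective in (2). We have also not optimized the dependence on the dimension. It is natural to ask whether an interior-point method can combine the present dependence on $N$ with its usual dependence on the dimension for these nonsymmetric problems.

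**REFERENCES**

[1] Y. Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM Journal on Optimization*, **15** (2004), 101–128.

[2] R. P. Brent, Fast multiple-precision evaluation of elementary functions, *Journal of the ACM*, **23** (1976), 242–251.

[3] J. Bruna, A. Nagel and S. Wainger, Convex hypersurfaces and Fourier transforms, *Annals of Mathematics*, **127** (1988), 333–365.

[4] P. Bürgisser, Y. Li, H. Nieuwboer and M. Walter, Interior-point methods for unconstrained geometric programming and scaling problems, arXiv:2008.12110.

[5] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Mathematical Programming*, **153** (2015), 687–713.

[6] D. V. Chudnovsky and G. V. Chudnovsky, Computer algebra in the service of mathematical physics and number theory, in *Computers in Mathematics*, Dekker, New York, 1990, 109–232.

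[7] E. de Klerk and F. Vallentin, On the Turing model complexity of interior point methods for semidefinite programming, *SIAM Journal on Optimization*, **26** (2016), 1944–1961.

[8] S. Friedland and S. Gaubert, Complexity of geometric programming in the Turing model and application to nonnegative tensors, arXiv:2301.10637.

[9] M. Ghadiri, R. Peng and S. S. Vempala, The bit complexity of efficient continuous optimization, arXiv:2304.02124.

[10] H. Graven and G. Nannicini, Solution size growth as an obstacle to iterative refinement for linear optimization, arXiv:2611.11419.

[11] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[12] J. van der Hoeven, Fast evaluation of holonomic functions, *Theoretical Computer Science*, **210** (1999), 199–215.

[13] S. Jiang, R. Kyng and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403.

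[14] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica*, **4** (1984), 373–395.

[15] D. H. Lehmer, Euclid's algorithm for large numbers, *American Mathematical Monthly*, **45** (1938), 227–233.

[16] S. Li and W. Qian, Analysis of complexity of primal-dual interior-point algorithms based on a new kernel function for linear optimization, *Numerical Algebra, Control and Optimization*, **5** (2015), 37–46.

[17] B. F. Lourenço, T. Kitahara, M. Muramatsu and T. Tsuchiya, An extension of Chubanov's algorithm to symmetric cones, *Mathematical Programming*, **173** (2019), 117–149.

[18] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[19] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[20] A. Novocin, D. Stehlé and G. Villard, An LLL-reduction algorithm with quasi-linear time complexity, in *Proceedings of STOC 2011*, 403–412.

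[21] A. Schönhage, Schnelle Berechnung von Kettenbruchentwicklungen, *Acta Informatica*, **1** (1971), 139–144.

[22] A. Schönhage and V. Strassen, Schnelle Multiplikation großer Zahlen, *Computing*, **7** (1971), 281–292.

[23] L. Slot, D. Steurer and M. Wiedmer, Hesse's redemption: Efficient convex polynomial programming, arXiv:2511.03440.

[24] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, preprint, arXiv:2612.15390.
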